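# Absolutely continuous multipliers for local minimizers of stochastic optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the necessary conditions of Frankowska, Zhang and Zhang for stochastic control problems with state constraints in expectation. Their multiplier is a process of bounded variation. We prove that it can be taken absolutely continuous before the final time, provided that the data are smooth and nonrandom, the optimal control has bounded fourth moments, and an inward pointing condition holds in the mean along a two-sided variation of the control. The diffusion may be controlled and degenerate, and no convexity or Legendre condition is imposed. For $C^\infty$ data with bounded derivatives, the density lies in $L^p$ for every $p<2$. It lies in $L^2$ under a further condition, satisfied for instance by uncontrolled or uniformly elliptic diffusions. No exponent $p>2$ is possible. We also prove normality, for random coefficients, under an inward pointing condition in the mean instead of an almost sure one.

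**Key words:** Stochastic optimal control, state constraints, regularity of multipliers, inward pointing condition, time change.

**AMS subject classifications:** Primary 93E20; Secondary 49K45, 49N60.

## 1. Introduction

Fix $T>0$ and a $d$-dimensional Wiener process $W$, $d\ge1$, with its augmented natural filtration $\{\mathcal F_t\}$. All processes below are progressively measurable. Given $U\subset\mathbb R^m$, let $\mathcal U$ be the set of $U$-valued processes with $\|u\|_2^2:=\mathbb E\int_0^T|u|^2dt<\infty$. We minimize $\mathbb E\,\phi(x(T))$ over $u\in\mathcal U$ and $x_0\in K_0\subset\mathbb R^n$, where

$$dx=b(t,x,u)\,dt+\sigma(t,x,u)\,dW,\qquad x(0)=x_0,\tag{1.1}$$

under the constraints

$$\mathbb E\,\varphi^\ell(x(T))\le0\quad(1\le\ell\le k),\qquad \mathbb E\,g^i(x(t))\le0\quad(0\le t\le T,\ 1\le i\le r).\tag{1.2}$$

**Definition 1.1.** An admissible pair $(\bar x,\bar u)$ is a *local minimizer* if no admissible pair with $|x_0-\bar x(0)|+\|u-\bar u\|_2$ sufficiently small has a lower cost.

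A typical constraint keeps an investor's expected wealth above a floor at all dates, and the multiplier is the price of that floor. We ask whether this price accrues at a rate, or whether it can concentrate on a null set of dates.

For $r=1$, Frankowska, Zhang and Zhang [9] proved first and second order necessary conditions whose multiplier $\psi$ is a process of bounded variation. They obtained normality from an almost sure inward pointing condition. An extension to evolution equations [8] and a maximum principle of Peng's type [13] also work with multipliers of bounded variation.

The closest regularity results that we know are those of Daudin [6] and of Chaintron and Conforti [5]. Both obtain bounded densities. Both require an uncontrolled, uniformly elliptic diffusion, a control acting on the drift in every direction, and a cost uniformly convex in the control. They also treat nonlinear functionals of the law, which we do not. For deterministic problems, Lipschitz multipliers are known under strong convexity in the control [10, 12]. Without it, Arutyunov and Karamzin [2] obtain Hölder continuity with exponent $1/2$ under regularity conditions.

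Our results are the following.

1. Suppose that the data are nonrandom and smooth, $b,\sigma$ being of class $C^N$ with $N\ge2$, and that $\bar u$ has bounded fourth moments. Suppose also that a two-sided variation of $\bar u$ points inward in the mean. Then the multiplier has a density in $L^{2N/(N+1)}(0,T)$, apart from a possible atom at $T$. Under condition (A5) on $\sigma$, the density is in $L^2(0,T)$ (Theorem 4.1).
2. The exponent $2$ cannot be increased. Neither two-sidedness nor smoothness in time can be dropped (Examples 4.1–4.3).
3. For random coefficients, normality follows from a one-sided inward pointing condition in the mean, together with an integrability condition. This contains the normality conclusions of [9, Section 5] (Theorem 5.1).

We do not know whether the density is always in $L^2$ when (A5) fails.

Two ideas are borrowed. The first is Pfeiffer's randomization of controls by an initial Brownian increment [15], which gives the auxiliary Proposition 3.1. The second is comparison with a minimizer translated in time, as used for the pressure in incompressible flows [1, 4] and for mean field games [11]. Treating the speed of time as a control goes back to Dubovitskii and Milyutin [7]. The main obstacle here is that the martingale part $Q$ of the adjoint process has no known regularity in time. We never translate $Q$, and we bound the components of $Q$ that matter by rotating the noise.

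Section 2 contains preliminaries and Section 3 constructs the multipliers. Section 4 proves their regularity, and Section 5 deals with normality.

## 2. Preliminaries

Throughout, $(\bar x,\bar u)$ is a local minimizer, $\bar x_0=\bar x(0)$, and $f[t]=f(t,\bar x(t),\bar u(t))$. We write $\|z\|_{\infty,q}=(\mathbb E\sup_t|z(t)|^q)^{1/q}$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices. The adjacent cone to a set $K$ is $T^b_K(x)=\{v:\operatorname{dist}(x+\varepsilon v,K)=o(\varepsilon)\text{ as }\varepsilon\downarrow0\}$.

The standing assumptions are those of [9, Section 3].

**(A1)** $U$ is nonempty and closed. The coefficients $b,\sigma$ are $C^1$ in $(x,u)$, with bounded and uniformly continuous derivatives. The processes $b(\cdot,0,0)$ and $\sigma(\cdot,0,0)$ are square integrable.

**(A2)** The functions $\phi,\varphi^\ell,g^i$ have uniformly Lipschitz gradients. Only $\phi$ may be random; it is $\mathcal F_T$-measurable, with $\phi(0)\in L^1$ and $\phi_x(0)\in L^2$. Moreover, $g^i(\bar x_0)<0$ for all $i$.

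For $f\in C^2(\mathbb R^n)$ put

$$\Gamma^f(t,x,u)=\langle f_x(x),b(t,x,u)\rangle+\tfrac12\sum_j\langle f_{xx}(x)\sigma^j(t,x,u),\sigma^j(t,x,u)\rangle .$$

The contact sets $I^i=\{t:\mathbb E\,g^i(\bar x(t))=0\}$ are compact subsets of $(0,T]$. For $I\subset[0,T]$, let $I_\delta$ be its closed $\delta$-neighborhood in $[0,T]$.

For square integrable processes $\alpha,\beta$, consider

$$dy=(b_x[t]y+\alpha)\,dt+\sum_j(\sigma^j_x[t]y+\beta^j)\,dW^j,\qquad y(0)=\nu.\tag{2.1}$$

Let $y^{\nu,v}$ be the solution for $\alpha=b_u[t]v$ and $\beta^j=\sigma_u^j[t]v$. We call $v$ *tangent* if $\|v\|_2<\infty$ and $v(t)\in T_U^b(\bar u(t))$ for a.e. $(t,\omega)$.

**Lemma 2.1** ([9, Lemmas 2.5 and 3.1]). *Let $v$ be tangent and $\nu\in T^b_{K_0}(\bar x_0)$. There exist $u^\varepsilon=\bar u+\varepsilon v+o(\varepsilon)$ in $\mathcal U$ and $x_0^\varepsilon=\bar x_0+\varepsilon\nu+o(\varepsilon)$ in $K_0$. For any such choice, the states satisfy $\|x^\varepsilon-\bar x-\varepsilon y^{\nu,v}\|_{\infty,2}=o(\varepsilon)$.*

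The next lemma adapts [15, Lemma 8].

**Lemma 2.2.** *Let $u_0,\dots,u_J\in\mathcal U$ have states $x^0,\dots,x^J$ issued from one point $x_0$. Let $\pi_j\ge0$ with $\sum_j\pi_j=1$. There are $u^h\in\mathcal U$, with states $x^h$ issued from $x_0$, such that as $h\downarrow0$,*

$$\|u^h-u_0\|_2^2\to\sum_j\pi_j\|u_j-u_0\|_2^2,\qquad \mathbb Ef(x^h(t))\to\sum_j\pi_j\,\mathbb Ef(x^j(t))$$

*uniformly in $t$, for each $f\in\{\phi,\varphi^\ell,g^i\}$.*

*Proof.* Partition $\Omega$ into events $A_j^h$ of probability $\pi_j$ determined by $W^1(h)$. Put $u^h=u_0$ on $[0,h]$ and $u^h=u_j$ on $(h,T]\times A^h_j$. On $A_j^h$, the states $x^h$ and $x^j$ solve the same equation after time $h$. Hence $\|x^h-\sum_j1_{A_j^h}x^j\|_{\infty,2}\to0$.

The $\sigma$-fields generated by $\{W(t)-W(h):t\ge h\}$ are independent of $A_j^h$, and they increase to $\mathcal F_T$ as $h\downarrow0$. By martingale convergence, $\mathbb E[1_{A_j^h}\xi]\to\pi_j\mathbb E\xi$ for every $\xi\in L^1(\mathcal F_T)$, uniformly on compact subsets of $L^1$. Apply this to $\int_0^T|u_j-u_0|^2dt$ and to the compact set $\{f(x^j(t)):t\in[0,T]\}$. □

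## 3. First order necessary conditions

Let $\lambda=(\lambda_0,\dots,\lambda_k)\ge0$, and let $\mu=(\mu^1,\dots,\mu^r)$ be finite nonnegative measures on $[0,T]$. Set $\Phi=\lambda_0\phi+\sum_{\ell\ge1}\lambda_\ell\varphi^\ell$ and

$$\mathcal L(x)=\mathbb E\Phi(x(T))+\sum_i\int\mathbb E\,g^i(x(t))\,\mu^i(dt).$$

Denote by $\mathcal L'$ the derivative of $\mathcal L$ at $\bar x$.

**Definition 3.1.** A nonzero pair $(\lambda,\mu)$ is a *Lagrange multiplier* if $\lambda_\ell\mathbb E\varphi^\ell(\bar x(T))=0$ for $\ell\ge1$, $\operatorname{supp}\mu^i\subset I^i$ for all $i$, and

$$\mathcal L(x)\ge\mathcal L(\bar x)\quad\text{for every state $x$ issued from $\bar x_0$ with a control in $\mathcal U$.}\tag{3.1}$$

Put $\psi(t)=\sum_i\int_{[0,t]}g^i_x(\bar x(s))\,\mu^i(ds)$. As in [9, (3.8)], let $(P,Q)$ be the square integrable solution of

$$dP=-\Big(b_x[t]^\top(P+\psi)+\sum_j\sigma_x^j[t]^\top Q^j\Big)dt+Q\,dW,\qquad P(T)=-\Phi_x(\bar x(T))-\psi(T).$$

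Write $\widetilde P=P+\psi$, so that $\|\widetilde P\|_{\infty,2}<\infty$, and

$$\mathscr H(t,u)=\langle\widetilde P(t),b(t,\bar x(t),u)\rangle+\langle Q(t),\sigma(t,\bar x(t),u)\rangle .$$

Itô's formula for $\langle P,y\rangle$ and $\langle\psi,y\rangle$ shows that every solution of (2.1) satisfies

$$\mathcal L'(y)=-\langle P(0),\nu\rangle-\mathbb E\int_0^T\big(\langle\widetilde P,\alpha\rangle+\langle Q,\beta\rangle\big)dt.\tag{3.2}$$

**Proposition 3.1.** *Assume (A1)–(A2), and let $\mathcal T\subset T^b_{K_0}(\bar x_0)$ be a convex cone containing $0$. There is a Lagrange multiplier with $\langle P(0),\nu\rangle\le0$ for all $\nu\in\mathcal T$. Every Lagrange multiplier satisfies*

$$\mathcal L'(y^{0,v})=-\mathbb E\int_0^T\langle\mathscr H_u[t],v(t)\rangle\,dt\ge0\quad\text{for all tangent }v.\tag{3.3}$$

For $r=1$, this multiplier satisfies the weak maximum principle of [9, Theorem 3.1].

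*Proof.* Let $S$ be the disjoint union of $k+1$ points and $r$ copies of $[0,T]$. Define $F(x_0,u)\in C(S)$ by

$$F(x_0,u)=\big(\mathbb E\phi(x(T))-\mathbb E\phi(\bar x(T)),\ (\mathbb E\varphi^\ell(x(T)))_\ell,\ (\mathbb Eg^i(x(\cdot)))_i\big).$$

Then $\bar F:=F(\bar x_0,\bar u)\le0$. For $\nu\in\mathcal T$, Lemma 2.1 gives $F(x_0^\varepsilon,\bar u)=\bar F+\varepsilon A\nu+o(\varepsilon)$, with $A$ linear.

We claim that the convex set $\mathcal C=\operatorname{co}F(\bar x_0,\mathcal U)+A\mathcal T$ contains no strictly negative function. Suppose that $c=\sum_j\pi_jF(\bar x_0,u_j)+A\nu<0$. For small $\varepsilon>0$,

$$(1-\varepsilon)F(x_0^\varepsilon,\bar u)+\varepsilon\sum_j\pi_jF(x_0^\varepsilon,u_j)=(1-\varepsilon)\bar F+\varepsilon c+o(\varepsilon)<0.$$

Lemma 2.2 then provides $u\in\mathcal U$ with $F(x_0^\varepsilon,u)<0$ and $\|u-\bar u\|_2^2\le C\varepsilon$. This contradicts local minimality.

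By separation, some probability measure $(\lambda,\mu)$ on $S$ has a nonnegative integral against every element of $\mathcal C$. Testing with $\bar F$ gives the complementarity conditions. Testing with $F(\bar x_0,u)$ gives (3.1). Testing with $\bar F+A\nu$ gives $\langle P(0),\nu\rangle\le0$, by (3.2). Finally, (3.3) follows from (3.1), (3.2) and Lemma 2.1. □

## 4. Regularity of the multipliers

Fix an integer $N\ge2$ and an open set $O\subset(0,T)$. The main case is $O=(0,T)$. We add two assumptions.

**(A3)** The data $b,\sigma,\phi$ do not depend on $(t,\omega)$. The coefficients $b,\sigma$ are $C^N$, with bounded derivatives of orders $1,\dots,N$. The functions $\phi,\varphi^\ell,g^i$ are $C^4$, with bounded derivatives of orders $2,3,4$. Moreover, $\operatorname{ess\,sup}_t\mathbb E|\bar u(t)|^4<\infty$.

**(A4)** There are $\delta,\rho>0$ and $U$-valued processes $\gamma(\cdot,\theta)$, $\theta\in[-1,1]$, with $\gamma(t,0)=\bar u(t)$. They are $C^N$ in $\theta$, with uniformly bounded derivatives of orders $1,\dots,N$. The process $v=\partial_\theta\gamma(\cdot,0)$ satisfies

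$$\mathbb E\langle\Gamma^{g^i}_u[t],v(t)\rangle\le-\rho\quad\text{for a.e. }t\in O\cap I^i_\delta,\quad i=1,\dots,r.$$

The exponent $2$ is reached under the following condition.

**(A5)** There is $K$ such that, for a.e. $(t,\omega)$ and all $\xi\in\mathbb R^{n\times d}$,

$$\max_{|\theta|\le1}\big|\langle\xi,\partial_\theta^2[\sigma(\bar x(t),\gamma(t,\theta))]\rangle\big|\le K\max_{u\in U,\ |u-\bar u(t)|\le K}|\sigma(\bar x(t),u)^\top\xi| .$$

**Theorem 4.1.** *Assume (A1)–(A4), and let $(\lambda,\mu)$ be any Lagrange multiplier. Then the restriction of each $\mu^i$ to $O$ is absolutely continuous, with a density*

$$\eta^i\in L^{2N/(N+1)}(O).$$

*If (A5) holds as well, then $\eta^i\in L^2(O)$.*

**Remark 4.1.** (i) Data depending on $(t,W(t))$, with the same smoothness in these variables, are covered by adjoining $(t,W(t))$ to the state.

(ii) The quantity

$$\langle\Gamma^g_u,v\rangle=\langle g_x,b_uv\rangle+\sum_j\langle g_{xx}\sigma^j,\sigma^j_uv\rangle$$

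is the one in the inward pointing condition of [9]. Only its expectation enters (A4), so $\gamma$ may be constant in $\theta$ on an event of large probability. If $U$ is $\mathbb R^m$ or a compact smooth submanifold without boundary, every bounded tangent $v$ comes from the geodesic $\gamma=\exp_{\bar u}(\theta v)$. No linear independence of the constraints is required.

(iii) Condition (A5) holds in each of the following cases.

- The map $\theta\mapsto\sigma(\bar x,\gamma(\theta))$ is a polynomial of bounded degree. Use the equivalence of norms on such polynomials. This includes uncontrolled diffusions.
- One has $\sigma[t]\sigma[t]^\top\ge cI$ for some $c>0$. Then $|\xi|\le c^{-1/2}|\sigma[t]^\top\xi|$.
- The set $U$ is compact and $\sigma(x,u)=\sum_{l=1}^Ls_l(u)A_l(x)$, with scalar $s_l\in C^2$. Take the $s_l$ linearly independent on $U$, and use the equivalence of norms on their span.

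We prepare the proof with four lemmas, under the hypotheses of the theorem. Constants $C$ may depend on the data, on $(\bar x,\bar u)$ and on the multiplier.

Enlarge the probability space so that $W$ is defined on $[0,2T]$. Extend the control by reflection,

$$\bar u(T+s)=\bar u(T-s),\qquad0<s\le T,$$

and extend $\bar x$ by (1.1). Then $\|\bar x\|_{\infty,4}<\infty$ on $[0,2T]$.

A *variation* is a triple $(a,R,u)$ on $[0,2T]$. Here $a>0$ is a deterministic Borel function with $\frac12\le a^2\le\frac32$, $R$ is a process of orthogonal $d\times d$ matrices, and $u$ is a square integrable $U$-valued process. Its state solves

$$dx=a^2b(x,u)\,ds+a\,\sigma(x,u)R\,dW,\qquad x(0)=\bar x_0.$$

Let $\varsigma$ be the inverse of $s\mapsto\int_0^sa^2$. It is defined at least on $[0,T]$.

**Lemma 4.1.** *Every variation satisfies $\mathcal L(x\circ\varsigma)\ge\mathcal L(\bar x)$.*

*Proof.* First let $R=R_j$ on the intervals $(s_j,s_{j+1}]$ of a finite partition, with $R_j$ measurable for $\mathcal F_{s_j}$. By Lévy's theorem, $B(t)=\int_0^{\varsigma(t)}aR\,dW$ is a Wiener process. On the $j$-th interval,

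$$W(s)-W(s_j)=R_j^\top\int_{\varsigma^{-1}(s_j)}^{\varsigma^{-1}(s)}a(\varsigma(t))^{-1}dB(t).$$

By induction on $j$, the augmented filtration of $B$ is $\{\mathcal F_{\varsigma(t)}\}$. Thus $u\circ\varsigma$ is a nonanticipative functional of $B$, and $(x\circ\varsigma,u\circ\varsigma)$ solves (1.1) with $B$ in place of $W$. The same functional, evaluated at $W$, is a control in $\mathcal U$ whose state has the law of $x\circ\varsigma$. Since the data are nonrandom, (3.1) gives the claim.

A general $R$ is a limit in measure of such step processes: approximate it in $L^2$, and project measurably onto the orthogonal group. The states converge in $\|\cdot\|_{\infty,2}$, by dominated convergence and Gronwall's inequality. □

From now on, $\|\cdot\|$ is the norm of $L^2(0,2T)$.

**Lemma 4.2.** *Suppose that $|a-1|+|R-I|+|u-\bar u|\le\vartheta(s)\le K$, with $\vartheta$ deterministic. Put*

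$$\alpha=a^2b(\bar x,u)-b[s],\qquad\beta=a\sigma(\bar x,u)R-\sigma[s].$$

*Then, with $C$ depending on the variation only through $K$,*

$$\mathcal L(x)-\mathcal L(\bar x)\le-\mathbb E\int_0^T\big(\langle\widetilde P,\alpha\rangle+\langle Q,\beta\rangle\big)ds+C\|\vartheta\|^2.\tag{4.1}$$

*For $f\in\{\Phi,g^1,\dots,g^r\}$, the function $s\mapsto\mathbb Ef(x(s))$ is $C$-Lipschitz. For a.e. $s$ with $a(s)=1$,*

$$\Big|\frac d{ds}\mathbb E\big[f(x)-f(\bar x)\big]-\mathbb E\big[\Gamma^f(\bar x,u)-\Gamma^f[s]\big]\Big|\le C\|\vartheta\|.\tag{4.2}$$

*Proof.* We have $|\alpha|+|\beta|\le C\vartheta(1+|\bar x|+|\bar u|)$. The difference $z=x-\bar x$ solves (2.1) with $\nu=0$ and sources $\alpha+\alpha'$, $\beta+\beta'$, where Taylor's formula gives

$$|\alpha'|+|\beta'|\le C\min\{|z|,\ |z|^2+\vartheta|z|\}.$$

The Burkholder–Davis–Gundy, Gronwall and Minkowski inequalities yield

$$\|z\|_{\infty,4}^2\le C\int_0^{2T}\vartheta^2\,\big\|1+|\bar x|+|\bar u|\big\|^2_{L^4(\Omega)}ds\le C\|\vartheta\|^2.$$

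Hence $\|\alpha'\|_2+\|\beta'\|_2\le C\|\vartheta\|^2$. Since $\mathcal L(x)-\mathcal L(\bar x)\le\mathcal L'(z)+C\|z\|_{\infty,2}^2$, (4.1) follows from (3.2).

As $R$ is orthogonal, Itô's formula gives $\frac d{ds}\mathbb Ef(x)=a^2\,\mathbb E\Gamma^f(x,u)$. By (A3),

$$|\Gamma^f|+|\Gamma^f_x|+|\Gamma^f_{xx}|\le C(1+|x|+|u|)^2.\tag{4.3}$$

This gives the Lipschitz bound. With the Cauchy–Schwarz inequality, it also gives $\mathbb E|\Gamma^f(x,u)-\Gamma^f(\bar x,u)|\le C\|z\|_{\infty,2}$, and hence (4.2). □

A priori, $\mathbb E|Q(\cdot)|$ is only square integrable in time. The next lemma shows that $Q$ is better behaved in the directions in which the control can produce noise.

**Lemma 4.3.** *For every $K>0$ there is $C$ such that*

$$\mathbb E\max_{u\in U,\ |u-\bar u(t)|\le K}|\sigma(\bar x(t),u)^\top Q(t)|\le C\quad\text{for a.e. }t\in[0,T].$$

*Proof.* Let $E\subset[0,T]$ be a Borel set. Take $a^2=1+\frac121_E$, $R=I$ and $u=\bar u$. Then $|\varsigma(t)-t|\le|E|/2$. Lemma 4.1 and the Lipschitz bound of Lemma 4.2 give $\mathcal L(x)\ge\mathcal L(\bar x)-C|E|$. By (4.1), with $\vartheta=C1_E$,

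$$\int_E\mathbb E\Big[\tfrac12\langle\widetilde P,b[t]\rangle+\big(\sqrt{3/2}-1\big)\langle Q,\sigma[t]\rangle\Big]dt\le C|E|.$$

The first expectation is bounded in $t$. Therefore

$$\int_E\mathbb E\langle Q,\sigma[t]\rangle\,dt\le C|E|.\tag{4.4}$$

By measurable selection [3, Section 8.2], choose processes $(u^*,R^*)$ that maximize $\langle Q,\sigma(\bar x,u)R\rangle$ over orthogonal $R$ and over $u\in U$ with $|u-\bar u|\le K$. Take $a=1$, and let $(u,R)$ equal $(u^*,R^*)$ on $E$ and $(\bar u,I)$ elsewhere. Lemma 4.1, (4.1) and (4.4) give

$$\int_E\mathbb E\langle Q,\sigma(\bar x,u^*)R^*\rangle\,dt\le\int_E\mathbb E\langle Q,\sigma[t]\rangle\,dt+C|E|\le C|E|.$$

The maximum of $\langle Q,\sigma R\rangle$ over orthogonal $R$ is the sum of the singular values of $\sigma^\top Q$, which is at least $|\sigma^\top Q|$. Since $E$ is arbitrary, the lemma follows. □

**Lemma 4.4.** *There is $\kappa\in L^N(0,T)$, $\kappa\ge1$, such that for a.e. $t$ and all $|\theta|\le1$,*

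$$\mathbb E\big[\mathscr H(t,\bar u(t))-\mathscr H(t,\gamma(t,\theta))\big]\le\kappa(t)\theta^2.$$

*Under (A5), $\kappa$ can be taken bounded.*

*Proof.* For every Borel set $E$, both $1_Ev$ and $-1_Ev$ are tangent. So (3.3) gives $\mathbb E\langle\mathscr H_u[t],v(t)\rangle=0$ for a.e. $t$. By Taylor's formula, it suffices to bound $\mathbb E\max_\theta|\partial_\theta^2[\mathscr H(t,\gamma(t,\theta))]|$. The drift contributes at most $C\mathbb E|\widetilde P(t)|\le C$.

For the diffusion, put $\zeta(\theta)=\langle Q(t),\sigma(\bar x(t),\gamma(t,\theta))\rangle$, and let $|\cdot|_\infty$ be the maximum norm on $[-1,1]$. Under (A5), Lemma 4.3 directly gives $\mathbb E|\zeta''|_\infty\le C$.

In general, Lemma 4.3 gives $\mathbb E|\zeta|_\infty\le C$, while $|\zeta^{(N)}|_\infty\le C|Q(t)|$. We use the interpolation inequality [14]

$$|\zeta''|_\infty\le C_N\big(|\zeta|_\infty+|\zeta|_\infty^{1-2/N}|\zeta^{(N)}|_\infty^{2/N}\big).$$

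With Hölder's inequality, it yields $\mathbb E|\zeta''|_\infty\le C\big(1+(\mathbb E|Q(t)|)^{2/N}\big)$. The right-hand side belongs to $L^N(0,T)$. □

*Proof of Theorem 4.1.* Choose $t_0\in(0,T/2)$ such that every $I^i$ lies in $[2t_0,T]$. Put

$$f_0=\Phi,\qquad\mu^0=\delta_T,\qquad f_i=g^i\ \ (i\ge1),\qquad G_i(s)=\mathbb Ef_i(\bar x(s)).$$

For $\varepsilon>0$ define

$$M_\varepsilon(s)=\sum_{i\ge1}\mu^i([s-\varepsilon,s]).$$

Let $0<h<\min\{t_0/2,\delta\}$. The constants below do not depend on $h$.

**Step 1: translating the optimal trajectory.** For $|\varepsilon|\le h$ set

$$A(\varepsilon)=\sum_{i\ge0}\int\big[G_i(t+\varepsilon)-G_i(t)\big]\mu^i(dt).$$

We claim that

$$\frac1{2h}\int_{-h}^hA(\varepsilon)\,d\varepsilon\le Ch^2.\tag{4.5}$$

Because the control is reflected at $T$, for a.e. $s\in(0,T)$ we have

$$G_i'(T+s)-G_i'(T-s)=\mathbb E\big[\Gamma^{f_i}(\bar x(T+s),\bar u(T-s))-\Gamma^{f_i}(\bar x(T-s),\bar u(T-s))\big].$$

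The variable $\bar u(T-s)$ is $\mathcal F_{T-s}$-measurable. We may therefore apply Itô's formula to $\Gamma^{f_i}(\cdot,\bar u(T-s))$ on $[T-s,T+s]$. By (4.3) and the fourth moment bounds, the stochastic integral is a martingale and the drift has bounded expectation. So the right-hand side is $O(s)$, and

$$G_i(T+s)+G_i(T-s)\le2G_i(T)+Cs^2.\tag{4.6}$$

This settles the term $i=0$.

Now let $i\ge1$ and $t\in I^i$. Then $G_i(t)=0$, and $G_i\le0$ on $[0,T]$. If $t+h\le T$, then $\int_{t-h}^{t+h}G_i\le0$. Otherwise put $s=t+h-T\le h$. Since $t-h\le T-s$, (4.6) gives

$$\int_{t-h}^{t+h}G_i\le\int_{T-s}^{T+s}G_i\le Ch^3.$$

This proves (4.5).

**Step 2: combining the translation with an inward push.** By (A4) and Taylor's formula, there is $\theta_0\in(0,1]$ such that for $i\ge1$, $0\le\theta\le\theta_0$ and a.e. $s\in O\cap I^i_\delta$,

$$\mathbb E\big[\Gamma^{g^i}(\bar x(s),\gamma(s,\theta))-\Gamma^{g^i}[s]\big]\le-\rho\theta/2.\tag{4.7}$$

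Let $\theta:[0,2T]\to[0,\theta_0]$ be any Borel function vanishing outside $O'=O\cap(t_0,T)$. The constants below do not depend on it. For $|\varepsilon|\le h$, consider the variation

$$a^2=1-\frac{\varepsilon}{t_0}1_{[0,t_0]},\qquad R=I,\qquad u(s)=\begin{cases}\gamma(s,\theta(s)),&\varepsilon>0,\ s\in O',\\ \bar u(s),&\text{otherwise.}\end{cases}$$

Then $\varsigma(t)=t+\varepsilon$ on $[2t_0,T]$, and Lemma 4.2 applies with $\vartheta=C(h+\theta)$. Put $D_i(s)=\mathbb Ef_i(x(s))-G_i(s)$. Lemma 4.1 reads

$$0\le A(\varepsilon)+\big[\mathcal L(x)-\mathcal L(\bar x)\big]+\sum_{i\ge0}\int\big[D_i(t+\varepsilon)-D_i(t)\big]\mu^i(dt).\tag{4.8}$$

On $[0,t_0]$ we have $u=\bar u$ and $a-1=-\varepsilon/(2t_0)+O(\varepsilon^2)$. After $t_0$ we have $a=1$. Hence (4.1) and Lemma 4.4 give

$$\mathcal L(x)-\mathcal L(\bar x)\le c\,\varepsilon+C\Big(h^2+\int_{O'}\kappa\theta^2\Big),\qquad c=\frac1{t_0}\mathbb E\int_0^{t_0}\Big(\langle\widetilde P,b[s]\rangle+\tfrac12\langle Q,\sigma[s]\rangle\Big)ds.$$

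We estimate the last sum in (4.8) by (4.2). If $\varepsilon\le0$, or if $i=0$, then $u=\bar u$ between $t$ and $t+\varepsilon$. The contribution is then at most $Ch(h+\|\theta\|)$.

If $\varepsilon>0$, $i\ge1$ and $t\in I^i$, then each $s\in[t,t+\varepsilon]$ with $\theta(s)>0$ lies in $O\cap I^i_\delta$. By (4.7),

$$D_i(t+\varepsilon)-D_i(t)\le-\frac\rho2\int_t^{t+\varepsilon}\theta(s)\,ds+Ch(h+\|\theta\|).$$

By Fubini's theorem and $\kappa\ge1$, (4.8) becomes

$$1_{\{\varepsilon>0\}}\,\frac\rho2\int_{O'}\theta M_\varepsilon\,ds\le A(\varepsilon)+c\,\varepsilon+C\Big(h^2+\int_{O'}\kappa\theta^2\Big).$$

Average this over $\varepsilon\in[-h,h]$. The term $c\varepsilon$ disappears, and $M_\varepsilon\ge M_{h/2}$ for $\varepsilon\ge h/2$. With (4.5) we obtain

$$\int_{O'}\theta M_{h/2}\,ds\le C_1\Big(h^2+\int_{O'}\kappa\theta^2ds\Big).\tag{4.9}$$

**Step 3: conclusion.** Take $\theta=c_1M_{h/2}/\kappa$ on $O'$, where

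$$c_1=\min\Big\{\frac1{2C_1},\ \frac{\theta_0}{1+\sum_{i\ge1}\mu^i([0,T])}\Big\}.$$

The last term of (4.9) is then absorbed by the left-hand side. Since $M_{h/2}=0$ on $[0,t_0]$, we find for all small $\varepsilon>0$ that

$$\int_O\Big(\frac{M_\varepsilon}{\varepsilon}\Big)^2\frac{ds}{\kappa}\le C.$$

Let $p=2N/(N+1)$, so that $p/(2-p)=N$. Since $\kappa\in L^N$, Hölder's inequality shows that $M_\varepsilon/\varepsilon$ is bounded in $L^p(O)$. Under (A5) it is bounded in $L^2(O)$.

For every $\chi\in C_c(O)$, we have $\int\chi M_\varepsilon/\varepsilon\,ds\to\sum_{i\ge1}\int\chi\,d\mu^i$. By weak compactness, $\sum_{i\ge1}\mu^i$ has a density on $O$ in the stated space. The measures are nonnegative, so the same is true of each $\mu^i$. □

We close this section with three examples. They are put in the form (1.1) by adjoining time and the running cost to the state, and by cutting off the coefficients outside the relevant compact set of times and controls. Let $\varrho(w)=e^{-1/w}$ for $w>0$, and $\varrho(w)=0$ otherwise.

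**Example 4.1 (the exponent 2 is optimal).** Put

$$Y(w)=\int_0^w\varrho,\qquad Z(w)=\int_0^w\varrho^2,\qquad\Psi(w)=\int_0^wZ,\qquad T=1+Z(1).$$

Let $U=[-1,1]\times[0,1]$ and $dy=u_1dt+dW$, $y(0)=0$. Minimize

$$\mathbb E\int_0^T\big[16u_1^2+u_1(Y(u_2)-Y(1))+\Psi(u_2)-(t-1)u_2\big]dt$$

subject to $\mathbb Ey(t)\le\varrho(1-t)$. Define

$$\bar w(t)=Z^{-1}((t-1)^+),\qquad\bar u=(0,\bar w),\qquad\mu([0,t])=Y(\bar w(t)).$$

The control $\bar u$ is admissible, and its contact set is $[1,T]=\operatorname{supp}\mu$.

Let $J$ be the interval with endpoints $\bar w(t)$ and $u_2$. With $\lambda_0=1$, Fubini's and Taylor's formulas give

$$\mathcal L(x)-\mathcal L(\bar x)\ge\mathbb E\int_0^T\Big[16u_1^2-|u_1|\int_J\varrho+\int_J|u_2-w|\varrho(w)^2dw\Big]dt.$$

Let $S=\max_J\varrho$, and let $l$ be the length of the interval $J\cap\{\varrho\ge S/e\}$. Since $\log\varrho$ is concave and increasing, $\int_J\varrho\le2Sl$. Also $\int_J|u_2-w|\varrho^2\ge S^2l^2/(2e^2)$. Because $8e^2<64$, the integrand is nonnegative. Hence $\bar u$ is a global minimizer.

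Conditions (A3)–(A5) hold for every $N$, with $O=(0,T)$ and $\gamma=(-\theta,\bar w)$. For any multiplier $(\lambda_0,\mu')$, condition (3.3) in the directions $(\pm1_E,0)$ gives

$$\mu'([t,T])=\lambda_0\big(Y(1)-Y(\bar w(t))\big)\quad\text{for a.e. }t.$$

So $\mu'=\lambda_0\mu$. The density of $\mu$ on $(1,T)$ is $\eta=1/\varrho(\bar w)$, and

$$\int_1^T\eta^p\,dt=\int_0^1e^{(p-2)/w}dw=\infty\quad\text{for every }p>2.$$

**Example 4.2 (one-sided variations are not enough).** Let $T=2$, $U=[0,1]\times[-2,2]$, and

$$dy=(z-u_1)dt+dW,\qquad dz=u_2dt,\qquad y(0)=-\tfrac16,\quad z(0)=\tfrac12.$$

Minimize $\mathbb E[z(2)-y(2)+\int_0^2(2u_1+\frac12u_2^2)dt]$ subject to $\mathbb Ey(t)\le0$. For $\bar u=(0,-|t-1|)$ we get $\mathbb E\bar y(t)=-|t-1|^3/6$, so the contact set is $\{1\}$. With $\lambda_0=1$ and $\mu=2\delta_1$, the Lagrangian equals a constant plus

$$\mathbb E\int_0^2\big[\tfrac12u_2^2+|t-1|u_2+(3-2\cdot1_{\{t<1\}})u_1\big]dt.$$

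Thus $\bar u$ is optimal. Stationarity in $u_2$ forces $\mu=2\lambda_0\delta_1$ for every multiplier. Yet (A3) holds, and the tangent direction $v=(1,0)$ satisfies $\langle\Gamma^g_u,v\rangle=-1$ surely.

**Example 4.3 (smoothness in time is needed).** Let $T>1$, and let $\mu$ be any finite nonnegative measure carried by $[1,T]$. Take $U=[-1,1]$ and $dy=u\,dt+dW$, $y(0)=0$. Minimize $\mathbb E\int_0^T(u^2-\mu([t,T])u)\,dt$ subject to $\mathbb Ey(t)\le\varrho(1-t)$.

The Lagrangian for $(1,\mu)$ is $\mathbb E\int_0^Tu^2dt$. So $\bar u=0$ is optimal, and (A4) holds with $\gamma=-\theta$. As in Example 4.1, $\mu$ is the only multiplier up to scaling.

## 5. Normality

We return to random coefficients. A *constraint pair* $(f,I)$ is either $(g^i,I^i)$, or $(\varphi^\ell,\{T\})$ with $\mathbb E\varphi^\ell(\bar x(T))=0$.

**(A6)** There are $\delta,\rho>0$ and a bounded tangent process $v$ with the following properties for every constraint pair $(f,I)$. The function $f$ is $C^3$, the process $\sum_jf_{xxx}(\bar x)(\sigma^j[t],\sigma^j[t])$ is square integrable on $I_\delta\times\Omega$, and

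$$\mathbb E\langle\Gamma^f_u[t],v(t)\rangle\le-\rho\quad\text{for a.e. }t\in I_\delta.$$

Assumptions (A4)–(A7) of [9] require the last inequality almost surely, and they bound the derivatives of $f$ along $\bar x$ almost surely. By measurable selection, they imply (A6).

The mean condition is much easier to meet. Suppose that a component of the state satisfies $dy=u\,dt+dW$ with $U=\mathbb R^d$, and that the only constraint is $\mathbb E|y(t)|^2\le c$, where $c>|y(0)|^2$. Then $v=-\bar y/(1+|\bar y|)$ always satisfies (A6), although $\Gamma^g_u=2\bar y$ need be neither bounded nor bounded away from zero.

**Theorem 5.1.** *Assume (A1), (A2) and (A6). There is a tangent process $\tilde v$ such that*

$$\mathbb E\langle f_x(\bar x(t)),y^{0,\tilde v}(t)\rangle<0$$

*for every constraint pair $(f,I)$ and all $t\in I$. Consequently, every Lagrange multiplier has $\lambda_0>0$.*

*Proof.* Let $\tilde v(t)=e^{Kt}v(t)$ with $K\ge1$, and write $y=y^{0,\tilde v}$. The standard estimate for (2.1) gives $\|y(t)\|_{L^2(\Omega)}\le CK^{-1/2}e^{Kt}$, with $C$ independent of $K$. On $I_\delta$, Itô's formula gives

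$$\frac d{dt}\mathbb E\langle f_x(\bar x),y\rangle=\mathbb E\langle\Gamma^f_x[t],y\rangle+e^{Kt}\,\mathbb E\langle\Gamma_u^f[t],v\rangle.$$

By (A1), (A2) and (A6), the function $\chi(t)=\|\Gamma_x^f[t]\|_{L^2(\Omega)}$ belongs to $L^2(I_\delta)$.

Let $t\in I$ and $0<\delta'<\min\{\delta,\min I\}$. Integrating over $[t-\delta',t]$ and using the Cauchy–Schwarz inequality, we obtain

$$Ke^{-Kt}\,\mathbb E\langle f_x(\bar x(t)),y(t)\rangle\le C\sqrt K\,e^{-K\delta'}+C\|\chi\|_{L^2(t-\delta',t)}-\rho\big(1-e^{-K\delta'}\big).$$

Choose $\delta'$ so that the middle term is at most $\rho/2$, for all pairs and all $t\in I$. Then choose $K$ large. The right-hand side is negative.

If a Lagrange multiplier had $\lambda_0=0$, we would get $\mathcal L'(y)<0$, contrary to (3.3). □

**Corollary 5.1.** *Assume (A1)–(A4) with $O=(0,T)$. If some final constraint is active, assume also (A6). Let $p=2N/(N+1)$, or $p=2$ under (A5).*

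*Then the conclusions of Proposition 3.1 hold with $\lambda_0=1$ and*

$$\mu^i=\eta^i\,dt+c^i\delta_T,\qquad 0\le\eta^i\in L^p(0,T),\quad c^i\ge0.$$

*The adjoint process $\widetilde P$ is continuous on $[0,T)$, where it solves*

$$d\widetilde P=-\Big(b_x[t]^\top\widetilde P+\sum_j\sigma_x^j[t]^\top Q^j-\sum_i\eta^i(t)g_x^i(\bar x(t))\Big)dt+Q\,dW,$$

$$\widetilde P(T-)=-\Phi_x(\bar x(T))-\sum_ic^ig_x^i(\bar x(T)).$$

*Proof.* If no final constraint is active, (A3)–(A4) imply (A6). So Theorem 5.1 applies in both cases, and we may normalize $\lambda_0=1$. Since $\mu^i(\{0\})=0$, Theorem 4.1 gives the form of $\mu^i$. The equation for $\widetilde P=P+\psi$ follows from the definitions of $P$ and $\psi$. □

For $r=1$, the second order condition of [9, Theorem 4.1] is valid for every normal multiplier. Under its hypotheses and those of Corollary 5.1, it therefore holds with a multiplier $\psi$ that is absolutely continuous on $[0,T)$.
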